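# A SHORT PROOF OF CONVERGENCE IN PERFORMATIVE BAYESIAN GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a repeated performative Bayesian game, players learn about one another's private types while their decisions shift the data. The main theorem of Anonymous (2027) says that beliefs and decisions converge almost surely to a performatively stable Bayesian equilibrium when strong monotonicity outweighs the sensitivity of the data. We give a short proof. Two accumulation points of the decisions are compared inside a single limiting game, which shows that the set of accumulation points has diameter zero. The argument needs no equilibrium map, continuity theorem for best responses, fixed-point theorem, or error recursion. It also proves that the stable equilibrium exists.

## 1 INTRODUCTION

A deployed decision can change the data on which it is later evaluated (Perdomo et al., 2020). When several players with private information make such decisions, each round changes both the data and the beliefs. Anonymous (2027), henceforth *the source paper*, shows in its Theorem 3.7 that this process converges if $\alpha>(\sum_i\hat\varepsilon_i^2)^{1/2}$. Here $\alpha$ is the strong monotonicity constant and $\hat\varepsilon_i$ is the sensitivity of player $i$'s data.

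That proof studies the map from beliefs and data to equilibria. It shows that the map contracts in the data. It then treats continuity in the belief, using Berge's maximum theorem, the Portmanteau theorem, equicontinuity, and strong convexity. Finally, it sums a perturbed geometric recursion. An example suggests a more direct route.

**Example 1.1** (Price Targeting). Two firms choose prices in a rectangle $\mathcal X$. Firm $i$ has loss $\frac12(x_i-z_i-\theta_{-i})^2$, where $\theta_{-i}$ is its rival's cost. The last prices $X$ induce the signal $z=g(X)$, where $g$ is $\beta$-Lipschitz and $\beta<1$. Then
$$X^{(t)}=\operatorname{proj}_{\mathcal X}\big(g(X^{(t-1)})+m_t\big),$$
where $m_t$ lists the posterior means of the rivals' costs. If $m_t\to m$, every accumulation point is the image of an accumulation point under $X\mapsto\operatorname{proj}_{\mathcal X}(g(X)+m)$. The diameter $\delta$ of the set of these points therefore satisfies $\delta\le\beta\delta$, and the prices converge.

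A general game offers no such formula. We show that the inequalities defining an equilibrium can take its place.

### 1.1 Our Contributions

- **A Short Proof:** We prove the source paper's Theorem 3.7, with the same threshold, in Section 3.2 and Appendices B–D. Apart from the existence and convergence of posteriors, the proof uses only compactness and first-order inequalities.
- **Existence of the Limit:** The original proof starts from a stable decision (its Eq. (47)) and obtains the limiting belief one set at a time. Our argument produces both the stable decision and the limiting probability measure.
- **Finite Samples:** One extra term in the same argument gives the error bound of the source paper's Theorem 3.9 (Section 3.3).

### 1.2 Related Work

**Performative Prediction.** Under complete information, repeated retraining is a contraction. Perdomo et al. (2020) proved this for one learner and Narang et al. (2023) for games. Zhong et al. (2026) introduced the gradient-based sensitivity used here. Our Eq. (9) is the monotonicity calculation from these works. For drifting environments, Lee & Zrnic (2026) compare the iterates with a moving sequence of stable points.

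**Bayesian Learning in Games.** After the source paper, the closest work is Wu et al. (2022), who prove joint convergence of beliefs and strategies for a finite parameter set. They assume that the update is upper hemicontinuous and converges under every fixed belief, and they compare the trajectory with auxiliary trajectories. We do not need to establish either property first. Like both papers, we treat the beliefs by martingale convergence.

**Limit Sets.** Converging sequences of contractions are classical (Nadler, 1968; Hirsch & Pugh, 1970). To apply that theory here, one must first show that the equilibrium maps converge, which is the longest part of the original proof. We instead borrow from dynamical systems the device of following an accumulation point backward in time (Markus, 1956; LaSalle, 1976). We apply it to the deviation function of Nikaidô & Isoda (1955), allowing an error proportional to the size of the deviation, as in Ekeland (1974). These devices are standard. Our contribution is to combine them so that the equilibrium map is never needed.

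## 2 PROBLEM FORMALIZATION

### 2.1 Performative Bayesian Game

Player $i\in[n]$ has a compact convex decision set $\mathcal X_i\subset\mathbb R^{d_i}$ and a type $\theta_i$ in a compact metric space $\Theta_i$. Put $\mathcal X=\prod_i\mathcal X_i$ and $\Theta=\prod_i\Theta_i$. Vector norms are Euclidean.

We distinguish the joint decision $Y$ being evaluated from the joint decision $X$ that induces the data. The loss averaged over the data, and then over a belief $\mu$ on $\Theta$, is
$$f_i(Y,\theta_i,\theta_{-i};X)=\mathbb E_{Z_i\sim\mathcal D_i(X)}\,\ell_i(Z_i,y_i,y_{-i},\theta_i,\theta_{-i}),$$
$$L_i^\mu(Y;X)=\int_\Theta f_i(Y,\theta_i,\vartheta_{-i};X)\,\mu(d\vartheta).$$
As in Eqs. (4)–(5) of the source paper, $BE_\mu(X)$ is the set of $Y\in\mathcal X$ such that each $y_i$ minimizes $L_i^\mu(\cdot,y_{-i};X)$ over $\mathcal X_i$.

We make explicit two conventions on which the source paper's proof also relies.

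- *Continuity of the losses* means that $f_i(\cdot\,;X)$ is continuous on $\mathcal X\times\Theta$ for each fixed $X$, as at the start of its Appendix C.
- The expected losses are differentiable and convex in the player's own decision, as in its Eqs. (35)–(37). Appendix F discusses this convexity.

### 2.2 Repeated Performative Bayesian Game

The joint type $\boldsymbol\theta$ is drawn from the common prior. The history $h^{(t)}$ records the decisions and samples observed before round $t$.

**Definition 2.1** (Repeated Play). The belief $\mu^{(t)}$ is the conditional law of $\boldsymbol\theta$ given $h^{(t)}$. Starting from $X^{(0)}\in\mathcal X$, the decisions satisfy
$$X^{(t)}\in BE_{\mu^{(t)}}(X^{(t-1)}),\qquad t\ge1.$$

Let $\mu^{(\infty)}$ be the conditional law of $\boldsymbol\theta$ given the entire history, which exists by Theorem A.1. For $t\le\infty$, write $L_i^t$ for $L_i^{\mu^{(t)}}$. Let $\mathcal K$ be the closed convex hull of the decisions, called $\mathcal X_{RPBG}$ in the source paper. Any larger compact convex subset of $\mathcal X$ may be used instead.

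### 2.3 Performatively Stable Bayesian Equilibrium

**Definition 2.2** (Stability). A pair $(\mu^{PS},X^{PS})$ is a *performatively stable Bayesian equilibrium* if the beliefs converge to $\mu^{PS}$ and $X^{PS}\in BE_{\mu^{PS}}(X^{PS})$.

## 3 THEORETICAL RESULTS

### 3.1 Gradient-Based Sensitivity Measure

**Definition 3.1** (Individual Gradients). For $t\le\infty$, let $F_t(Y;X)=\big(\nabla_{y_i}L_i^t(Y;X)\big)_{i\in[n]}$.

Adding the players' first-order conditions gives
$$Y\in BE_{\mu^{(t)}}(X)\quad\Longrightarrow\quad F_t(Y;X)^T(W-Y)\ge0\quad\text{for all }W\in\mathcal X.\tag{1}$$

**Definition 3.2** ($\hat\varepsilon_i$-Sensitivity). The map $\mathcal D_i$ is *$\hat\varepsilon_i$-sensitive* if, for all finite $t$ and all $Y,X,X'\in\mathcal K$,
$$\|\nabla_{y_i}L_i^t(Y;X)-\nabla_{y_i}L_i^t(Y;X')\|\le\hat\varepsilon_i\|X-X'\|.$$

With $\varepsilon=(\sum_i\hat\varepsilon_i^2)^{1/2}$, squaring and summing gives
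$$\|F_t(Y;X)-F_t(Y;X')\|\le\varepsilon\|X-X'\|.\tag{2}$$

### 3.2 Theoretical Guarantees for Performatively Stable Bayesian Equilibria

**Assumption 3.3** ($\alpha$-Strong Monotonicity). For all $t\le\infty$ and $X,Y,Y'\in\mathcal K$,
$$\alpha\|Y-Y'\|^2\le\big(F_t(Y;X)-F_t(Y';X)\big)^T(Y-Y').$$

The source paper uses this assumption both at finite times and, in its Eq. (37), at the limiting belief. Our proof uses only $t=\infty$.

The first lemma contains all the probability that we need.

**Lemma 3.4.** *Suppose the losses are continuous.*

*(a) For each measurable $\mathcal A\subseteq\Theta$, $\mu^{(t)}(\mathcal A)\to\mu^{(\infty)}(\mathcal A)$ almost surely.*

*(b) On a single event of probability one, $L_i^{t_k}(Y_k;X)\to L_i^\infty(Y;X)$ for all $i$ and $X$, whenever $t_k\to\infty$ and $Y_k\to Y$ in $\mathcal X$.*

The second lemma locates an accumulation point from the decisions one round earlier.

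**Lemma 3.5.** *Suppose Assumption 3.3 holds and each $\mathcal D_i$ is $\hat\varepsilon_i$-sensitive. On the event of Lemma 3.4(b), let $X\in\mathcal K$ and $t_k\to\infty$ satisfy*
$$X^{(t_k)}\to Y,\qquad\limsup_k\|X^{(t_k-1)}-X\|\le r.$$

*(a) If $r=0$, then $Y\in BE_{\mu^{(\infty)}}(X)$.*

*(b) Every $U\in\mathcal K\cap BE_{\mu^{(\infty)}}(X)$ satisfies $\alpha\|Y-U\|\le\varepsilon r$.*

The lemmas are proved in Appendices B and C. Applying Lemma 3.5 to two accumulation points at maximal distance gives the main theorem.

**Theorem 3.6** (Theorem 3.7 of the source paper). *Suppose the losses are continuous, each $\mathcal D_i$ is $\hat\varepsilon_i$-sensitive, and Assumption 3.3 holds with $\alpha>\sqrt{\sum_i\hat\varepsilon_i^2}$. Put $\mu^{PS}=\mu^{(\infty)}$. Then:*

1. *For each measurable $\mathcal A\subseteq\Theta$, $\mu^{(t)}(\mathcal A)\to\mu^{PS}(\mathcal A)$ almost surely.*
2. *Almost surely, there is exactly one $X^{PS}\in\mathcal K$ with $X^{PS}\in BE_{\mu^{PS}}(X^{PS})$, and $\|X^{(t)}-X^{PS}\|\to0$.*

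The proof is in Appendix D.

### 3.3 Finite Sample Analysis

Now let $X^{(t)}$ be an equilibrium of the empirical game built from the belief $\mu^{(t)}$ and samples of $\mathcal D_i(X^{(t-1)})$. Write $\bar F_t$ for the individual gradients of this game.

**Assumption 3.7** (Bounded Sampling Error). For all $t\ge1$ and $Y\in\mathcal K$, $\|\bar F_t(Y)-F_t(Y;X^{(t-1)})\|\le\sigma$.

**Theorem 3.8.** *Under Assumption 3.7 and the hypotheses of Theorem 3.6, the beliefs converge as before. Almost surely, every $X^{PS}\in\mathcal K$ with $X^{PS}\in BE_{\mu^{PS}}(X^{PS})$ satisfies*
$$\limsup_{t\to\infty}\|X^{(t)}-X^{PS}\|\le\frac{\sigma}{\alpha-\varepsilon}.\tag{3}$$

The proof is in Appendix E.

## 4 CONCLUSION

Convergence in a repeated performative Bayesian game reduces to the inequality $\alpha\delta\le\varepsilon\delta$ for the diameter $\delta$ of the set of accumulation points. Sensitivity is applied before passing to the limit and monotonicity afterward. Only loss values pass through the limit, so continuity of the losses is enough.

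# Appendix

## A AUXILIARY THEOREMS

**Theorem A.1** (Conditional Laws; Klenke, 2008, Section 8.3). *A random element of a compact metric space has a regular conditional distribution given any sub-$\sigma$-field.*

**Theorem A.2** (Lévy's Upward Theorem; Williams, 1991, Section 14.2). *Let $\xi$ be integrable, and let $\mathcal F_t$ be increasing $\sigma$-fields that generate $\mathcal F_\infty$. Then $\mathbb E[\xi\mid\mathcal F_t]\to\mathbb E[\xi\mid\mathcal F_\infty]$ almost surely.*

## B PROOF OF LEMMA 3.4

*Proof.* For bounded measurable $g$, Theorem A.2 with $\xi=g(\boldsymbol\theta)$ and $\mathcal F_t=\sigma(h^{(t)})$ gives
$$\int g\,d\mu^{(t)}\to\int g\,d\mu^{(\infty)}\quad\text{almost surely}.\tag{4}$$
Taking $g=\mathbf 1_{\mathcal A}$ proves (a).

On one event of probability one, (4) holds for a countable dense subset of $C(\Theta)$, and hence for all of $C(\Theta)$ by uniform approximation. On this event, $L_i^t(Y;X)\to L_i^\infty(Y;X)$ for all $i,Y,X$. Since $f_i(\cdot\,;X)$ is uniformly continuous on the compact set $\mathcal X\times\Theta$, we also have
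$$|L_i^{t_k}(Y_k;X)-L_i^{t_k}(Y;X)|\le\max_{\vartheta\in\Theta}|f_i(Y_k,\vartheta;X)-f_i(Y,\vartheta;X)|\to0.\tag{5}$$
This proves (b). ∎

## C PROOF OF LEMMA 3.5

*Proof.* With the data fixed at $X$, add up the changes in loss caused by unilateral deviations from $P$ to $W$:
$$\Delta_t(P,W)=\sum_{i=1}^n\big[L_i^t(w_i,p_{-i};X)-L_i^t(P;X)\big].\tag{6}$$
For every $W\in\mathcal X$ and finite $t\ge1$,
$$\begin{aligned}
\Delta_t(X^{(t)},W)&\ge F_t(X^{(t)};X)^T(W-X^{(t)})&&\text{by convexity}\\
&\ge\big(F_t(X^{(t)};X)-F_t(X^{(t)};X^{(t-1)})\big)^T(W-X^{(t)})&&\text{by (1)}\\
&\ge-\varepsilon\|X^{(t-1)}-X\|\,\|W-X^{(t)}\|&&\text{by (2)}.
\end{aligned}\tag{7}$$
Let $t=t_k\to\infty$. Lemma 3.4(b), applied to each term of (6), gives
$$\Delta_\infty(Y,W)\ge-\varepsilon r\|W-Y\|\quad\text{for all }W\in\mathcal X.\tag{8}$$
If $r=0$, taking $W=(w_i,y_{-i})$ shows that no player gains by deviating from $Y$. This proves (a).

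For (b), put $W=Y+\lambda(U-Y)$ in (8), divide by $\lambda$, and let $\lambda\downarrow0$. This gives $F_\infty(Y;X)^T(Y-U)\le\varepsilon r\|Y-U\|$. By (1), $F_\infty(U;X)^T(Y-U)\ge0$. Since $X,Y,U\in\mathcal K$, Assumption 3.3 yields
$$\alpha\|Y-U\|^2\le\big(F_\infty(Y;X)-F_\infty(U;X)\big)^T(Y-U)\le\varepsilon r\|Y-U\|,\tag{9}$$
which proves (b). ∎

## D PROOF OF THEOREM 3.6

*Proof.* The first statement is Lemma 3.4(a). For the second, fix an outcome in the event of Lemma 3.4(b).

The accumulation points of $(X^{(t)})$ form a nonempty compact set $\Omega\subseteq\mathcal K$. Choose $U,V\in\Omega$ with $\|U-V\|=\delta:=\operatorname{diam}\Omega$. Take $s_k\to\infty$ with $X^{(s_k)}\to U$, and pass to a subsequence along which $X^{(s_k-1)}$ converges to some $X\in\Omega$. Lemma 3.5(a) gives
$$U\in BE_{\mu^{PS}}(X).\tag{10}$$

By compactness, $\limsup_t\|X^{(t)}-X\|=\max_{P\in\Omega}\|P-X\|\le\delta$. So Lemma 3.5(b) applies with $r=\delta$ along a subsequence converging to $V$, and gives
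$$\alpha\delta\le\varepsilon\delta.$$
Since $\alpha>\varepsilon$, we get $\delta=0$. Hence $X^{(t)}\to U$ and $X=U$, and (10) says that $X^{PS}:=U$ is stable.

If $X'\in\mathcal K$ is also stable for $\mu^{PS}$, apply Lemma 3.5(b) with $X'$ in the roles of both $X$ and $U$, and with $Y=X^{PS}$ and $r=\|X^{PS}-X'\|$. Then $\alpha r\le\varepsilon r$, so $X'=X^{PS}$. ∎

## E PROOF OF THEOREM 3.8

*Proof.* Lemma 3.4 does not depend on how decisions are chosen. The first-order condition for the empirical game and Assumption 3.7 give
$$F_t(X^{(t)};X^{(t-1)})^T(W-X^{(t)})\ge-\sigma\|W-X^{(t)}\|.$$
Using this instead of (1) in (7) proves Lemma 3.5(b) with $\varepsilon r+\sigma$ in place of $\varepsilon r$. Take $X=U=X^{PS}$ and $r=\limsup_t\|X^{(t)}-X^{PS}\|$, and let $Y$ be an accumulation point at distance $r$ from $X^{PS}$. Then $\alpha r\le\varepsilon r+\sigma$, which is (3). ∎

## F SCOPE AND LIMITATIONS

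The proofs above do not depend on this appendix, which discusses how the source paper's hypotheses are read.

**Convexity.** The source paper derives convexity in a player's own decision by applying strong monotonicity to profiles that differ only in that decision. This is valid when monotonicity holds on all of $\mathcal X$. If monotonicity is imposed only on $\mathcal K$, convexity must be kept as a convention, because the statement is false if it is simply dropped.

To see this, take one player with one type, $\mathcal X=[0,3]$, and $X^{(0)}=1$. Let $\mathcal D(X)$ be the point mass at $(X/2,\mathbf 1_{\{X=0\}})$, and let
$$\ell(z,y)=(y-z_1)^2-10z_2\max(y-2,0)^2.$$
Then $X^{(t)}=2^{-t}$ and $\mathcal K=[0,1]$. On $\mathcal K$ the gradient is $2y-X$, so $\alpha=2>1=\varepsilon$. The limit $0$ is not stable, since under $\mathcal D(0)$ the decision $3$ has loss $-1$.

**Monotonicity at finite times only.** Convergence to a stable point also holds if Assumption 3.3 is imposed only for $t<\infty$. Keep the notation of Appendix D, and let $X^{(t_k)}\to V$. Put $P_k=\frac12(X^{(s_k)}+X^{(t_k)})\in\mathcal K$ and $v_k=X^{(t_k)}-X^{(s_k)}$. Apply monotonicity and (1) between $P_k$ and each endpoint, and add:
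$$\alpha\|v_k\|^2\le\big(F_{s_k}(P_k;X^{(s_k-1)})-F_{t_k}(P_k;X^{(t_k-1)})\big)^Tv_k.$$
By (2), replacing both data arguments by $X$ changes the right side by at most $\varepsilon\delta^2+o(1)$.

The two resulting terms are the derivatives at $0$ of the convex functions $\lambda\mapsto\Delta_t(P_k,P_k+\lambda v_k)$ on $[-\frac12,\frac12]$, for $t=s_k$ and $t=t_k$. By Lemma 3.4(b), both sequences of functions converge pointwise to the same differentiable function. Each derivative lies between the difference quotients at $-\lambda$ and $\lambda$, so both converge to that function's derivative at $0$. Hence $\alpha\delta^2\le\varepsilon\delta^2$ and $\delta=0$. Stability follows from (10), whose proof did not use monotonicity.

**Limitations.** Like the original theorem, Theorem 3.6 gives no rate and does not say that the limiting belief identifies the types. Theorem 3.8 bounds the distance to any stable point in $\mathcal K$, but does not assert that the hull of a noisy trajectory contains one.
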